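\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\bv{\mathbf{v}}
\newcommand\bI{\mathbf{I}}
\newcommand\bJ{\mathbf{J}}
\newcommand\bY{\mathbf{Y}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcM{\mathcal{M}}
\newcommand\mcO{\mathcal{O}}
\newcommand\mcT{\mathcal{T}}
\newcommand\bmcO{\bar{\mathcal{O}}}

\begin{document}
\title{Identifiability of Loads under Inverter Probing:\\
A Direct Matching Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many loads on a distribution feeder are not metered in real time. They
may still be inferred by varying inverter injections over $T$ time slots
and recording the resulting voltages. Bhela, Kekatos, and Veeramachaneni
gave a condition on the feeder graph under which the Jacobian matrix of
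this task has full generic rank. Their proof distributes equations among
time slots by an induction over multi-sets, and then builds a matching
within each slot. This note replaces both steps by one formula. A
non-metered bus has $T$ unknown voltages and $T-1$ pairs of equations
stating that its load is constant. It therefore needs the power reading
of one neighbor during one slot, and any slot will do. The resulting
proof uses no auxiliary results. It gives the original theorem for every
even $T$, which is the case treated by the original proof. For odd $T$,
the printed statement is shown to be false, and the same formula gives
its sharp correction. The claims on non-phasor data and single-slot
probing follow in the same way.
\end{abstract}

\section{Introduction}\label{sec:intro}
Dispatching a distribution feeder requires knowing its loads, yet only
some of its buses report data in real time. Smart inverters can make up
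for missing meters. If they step through a few setpoints while the loads
stay fixed, the operator sees the same loads under several grid states.
The question is then which meter placements, and how many steps, suffice
to determine the loads.

For a single snapshot of a radial grid, observability criteria based on
a linearized model are given in~\cite{GSIP}. Two snapshots are coupled
in~\cite{TSG}, where radial grids are analyzed through Schur complements
and vertex-disjoint paths. A rule for several snapshots was announced
in~\cite{CAMSAP}. Probing has also been used to recover feeder
topologies~\cite{CK}. The work closest to this note is that of Bhela,
Kekatos, and Veeramachaneni~\cite{P1}, which formulates the
\emph{probing-to-learn} (P2L) task on radial or meshed grids. Its main
result~\cite[Th.~1]{P1} is a matching condition ensuring that the P2L
Jacobian matrix has full generic rank.

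The proof in~\cite{P1}, which is the only one we know, proceeds slot by
slot. It permutes the Jacobian matrix into block tridiagonal form, and
determines which equations a diagonal block needs in order to admit a
matching~\cite[Lemma~2]{P1}. It then shows that all blocks can be served
at once, by an induction that passes a multi-set of unused equations
from each pair of slots to the next~\cite[Lemma~3]{P1}.

This note proceeds bus by bus, and its contribution is threefold. First,
after Section~\ref{sec:problem} reviews the model,
Section~\ref{sec:phasor} proves the main result by writing down the
entire matching in one formula. No block decomposition, multi-sets, or
induction are needed. Second, the same section covers odd numbers of
slots, for which the statement in~\cite{P1} has to be amended. Third,
Sections~\ref{sec:non-phasor} and~\ref{sec:single} apply the formula to
non-phasor data and single-slot probing.

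The ingredients have the following origins: \emph{i)} The model, the
reduction to a matching, and the pairing of metered states with their
own voltage readings come from~\cite{P1}; \emph{ii)} Certifying generic
rank by a matching is classical, see e.g.,~\cite{Edmonds}; and
\emph{iii)} Our formula is the standard bijection between the non-root
nodes and the edges of a rooted tree, applied to a path of time slots.
Assigning measurements to tree edges is also the basis of topological
observability~\cite{KCD}.

As for \emph{notation}, boldface letters denote vectors and matrices,
and calligraphic letters denote sets and graphs. The symbol $(\cdot)^*$
is complex conjugation, and $\bI_2$ is the identity matrix of order two.

\section{Grid Probing}\label{sec:problem}
We adopt the model of~\cite{P1}. A feeder is a connected graph $\mcG$ on
the buses $\{0,\ldots,N\}$ with $N\geq1$. An off-diagonal entry $Y_{nk}$
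of its admittance matrix $\bY$ is non-zero exactly when buses $n$ and
$k$ are neighbors. Bus $n$ has voltage
$v_n=v_{r,n}+jv_{i,n}=u_ne^{j\theta_n}$ and power injection
\begin{equation}\label{eq:pf}
p_n(\bv)+jq_n(\bv)=v_n\sum_{k=0}^N Y_{nk}^*v_k^*
\end{equation}
where the state $\bv$ collects all $v_{r,n}$ and $v_{i,n}$. The buses
are split into a metered set $\mcM$, which contains the substation $0$,
and a non-metered set $\mcO$.

During slot $t\in\mcT:=\{1,\ldots,T\}$, the grid is at an unknown state
$\bv_t$. Every $m\in\mcM$ reports its voltage and injection in every
slot, while the injection of every $n\in\mcO$ is unknown but constant.
Both unknowns and equations come in pairs. Denote the unknowns of bus
$n$ at slot $t$ by $X_n^t:=(v_{r,n}^t,v_{i,n}^t)$, and name the pairs of
equations as
\begin{subequations}\label{eq:p2l}
\begin{align}
V_m^t&:~u_m(\bv_t)=u_m^t,~~\theta_m(\bv_t)=\theta_m^t\label{eq:V}\\
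S_m^t&:~p_m(\bv_t)=p_m^t,~~q_m(\bv_t)=q_m^t\label{eq:S}\\
C_n^t&:~p_n(\bv_t)=p_n(\bv_{t+1}),~~q_n(\bv_t)=q_n(\bv_{t+1}).
\label{eq:C}
\end{align}
\end{subequations}
The metering equations \eqref{eq:V}--\eqref{eq:S} are imposed for
$m\in\mcM$ and $t\in\mcT$, and the coupling equations \eqref{eq:C} for
$n\in\mcO$ and $1\leq t\leq T-1$.

\begin{definition}[P2L task with phasor data~\cite{P1}]
Knowing $\bY$ and the readings $(u_m^t,\theta_m^t,p_m^t,q_m^t)$, solve
\eqref{eq:p2l} for $\{\bv_t\}_{t\in\mcT}$. The loads then follow from
\eqref{eq:pf}.
\end{definition}

\section{Identifiability of P2L with Phasor Data}\label{sec:phasor}
Let $\bJ$ be the Jacobian matrix of \eqref{eq:p2l}, with one row per
equation and one column per unknown. Call an entry \emph{free} if it is
not identically zero as a function of the states. As in~\cite{P1},
matrix $\bJ$ has \emph{full generic rank} if some choice of real values
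for its free entries makes its columns linearly independent. It is
immaterial whether zero is an allowed value, since independence survives
small perturbations. This is a property of the sparsity pattern;
numerical rank is a separate issue examined in~\cite{P2}.

A pair of equations and a pair of unknowns define a $2\times2$ block of
$\bJ$. We will only use that the following blocks consist of free
entries:
\begin{itemize}
\item[\emph{b1)}] $(V_m^t,X_m^t)$;
\item[\emph{b2)}] $(S_m^t,X_k^t)$, where $k$ is $m$ or a neighbor of $m$;
\item[\emph{b3)}] $(C_n^t,X_n^t)$ and $(C_n^t,X_n^{t+1})$.
\end{itemize}
Indeed, the magnitude and the angle of $v_m$ each depend on both
coordinates of $v_m$. Moreover, for any neighbors $n$ and $k$, the term
$Y_{nk}^*v_nv_k^*$ in \eqref{eq:pf} makes each of $p_n$ and $q_n$ depend
on all four coordinates of $v_n$ and $v_k$.

A non-metered bus has $T$ pairs of unknowns and $T-1$ pairs of coupling
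equations, so it is one pair short. It can borrow that pair from a
metered neighbor during a single slot. At every other slot, it uses the
coupling pair leading toward that slot. The next theorem makes this
precise.

\begin{theorem}\label{th:main}
Let $T\geq1$. Suppose each $n\in\mcO$ can be assigned a neighbor
$m_n\in\mcM$ and a slot $t_n\in\mcT$, so that no two buses receive the
same $(m_n,t_n)$. Then $\bJ$ has full generic rank.
\end{theorem}

\begin{IEEEproof}
For $m\in\mcM$, match $X_m^t$ to $V_m^t$. For $n\in\mcO$, match
\begin{equation}\label{eq:rule}
X_n^t~\longmapsto~
\begin{cases}
C_n^{t}, & t<t_n\\
S_{m_n}^{t_n}, & t=t_n\\
C_n^{t-1}, & t>t_n.
\end{cases}
\end{equation}
No pair of equations is used twice: The pair $V_m^t$ is used only by
$X_m^t$. The pairs $S_{m_n}^{t_n}$ are distinct by hypothesis. The pair
$C_n^s$ is used only by $X_n^s$ if $s<t_n$, and only by $X_n^{s+1}$ if
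$s\geq t_n$.

All matched blocks are free by \emph{b1)--b3)}. Set them to $\bI_2$, and
set all other entries to zero. The columns of the resulting matrix are
distinct canonical vectors, and are thus linearly independent.
\end{IEEEproof}

The main result of~\cite{P1} is a special case. It is phrased on the
bipartite graph $\mcG_b$ having $\mcO$ on one side, and $\mcM$ together
with a copy $\mcM'$ on the other. Bus $n\in\mcO$ is joined to $m\in\mcM$
and to its copy $m'\in\mcM'$ whenever $n$ and $m$ are neighbors in
$\mcG$.

\begin{corollary}[{\cite[Th.~1]{P1}}]\label{co:main}
Let $T$ be even. Suppose $\mcO$ is the disjoint union of sets
$\bmcO_1,\ldots,\bmcO_{T/2}$, and for each $k$, some matching of
$\mcG_b$ pairs all buses of $\bmcO_k$ with distinct nodes of
$\mcM\cup\mcM'$. Then $\bJ$ has full generic rank.
\end{corollary}

\begin{IEEEproof}
Assign $(m,2k-1)$ to a bus of $\bmcO_k$ matched to $m$, and $(m,2k)$ to
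a bus of $\bmcO_k$ matched to $m'$. The assigned value determines $k$
and the matched node, and hence the bus. So Theorem~\ref{th:main}
applies.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Equations matched to $X_n^t$ by \eqref{eq:rule} for $T=4$}
\label{tbl:example}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|cccc}
 & $t=1$ & $t=2$ & $t=3$ & $t=4$\\ \hline
$n=a$ & $\boxed{S_m^1}$ & $C_a^1$ & $C_a^2$ & $C_a^3$\\
$n=b$ & $C_b^1$ & $\boxed{S_m^2}$ & $C_b^2$ & $C_b^3$\\
$n=c$ & $C_c^1$ & $C_c^2$ & $\boxed{S_m^3}$ & $C_c^3$\\
$n=d$ & $C_d^1$ & $C_d^2$ & $C_d^3$ & $\boxed{S_m^4}$
\end{tabular}
\end{table}

Table~\ref{tbl:example} illustrates the matching for four non-metered
buses $\{a,b,c,d\}$ sharing one metered neighbor $m$. The buses take
turns in using the power readings of $m$, and each of them uses each of
its own coupling pairs once.

In general, the hypothesis of Theorem~\ref{th:main} says that
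non-metered buses can be assigned to metered neighbors with at most $T$
buses per meter. The next lemma, shown in the appendix, asserts that $T$
cannot be replaced by $T+1$ here.

\begin{lemma}\label{le:sharp}
For any $T\geq1$, let $\mcM=\{0,1\}$ and $\mcO=\{2,\ldots,T+2\}$, and
let $\mcG$ be the star centered at bus $1$. Then $\bJ$ does not have
full generic rank.
\end{lemma}

\begin{remark}\label{re:odd}
The statement of~\cite[Th.~1]{P1} allows $\lceil T/2\rceil$ sets and
does not mention parity. However, its proof groups all slots in pairs,
and even $T$ is assumed shortly after the statement. For odd $T$, the
literal statement is false: The $T+1$ non-metered buses of
Lemma~\ref{le:sharp} form $\lceil T/2\rceil$ sets of two, and each set
can be matched to $\{1,1'\}$. The statement becomes true if the last set
has to be matched to $\mcM$ alone. The assignment in the proof of
Corollary~\ref{co:main} then uses only slots in $\mcT$, so
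Theorem~\ref{th:main} applies.
\end{remark}

\section{Identifiability of P2L with Non-phasor Data}
\label{sec:non-phasor}
If meters do not report angles, the second equation of every $V_m^t$ is
lost. A metered bus can use its reactive power reading instead, which
leaves it one equation to lend per slot. A non-metered bus then has to
borrow twice, once for each coordinate of its voltage. The details are
in the appendix.

\begin{theorem}\label{th:non-phasor}
Let $T\geq1$. Suppose each $n\in\mcO$ can be assigned two elements
$(m_{r,n},t_{r,n})$ and $(m_{i,n},t_{i,n})$ of $\mcM\times\mcT$, so that
$m_{r,n}$ and $m_{i,n}$ are neighbors of $n$, and all $2|\mcO|$ assigned
elements are distinct. Then $\bJ$ has full generic rank even after its
angle rows are deleted.
\end{theorem}

To obtain~\cite[Th.~2]{P1} for even $T$, suppose $\mcO$ is partitioned
into $\bmcO_1,\ldots,\bmcO_{T/2}$, each of which is matched to $\mcM$ on
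$\mcG$. Assign $(m,2k-1)$ and $(m,2k)$ to the bus of $\bmcO_k$ matched
to $m$, and apply Theorem~\ref{th:non-phasor}.

\begin{remark}
With this particular assignment, every slot receives as many coupling
equations of each bus as it does in~\cite[Lemma~3]{P1}. The allocation
built there by induction is thus two copies of \eqref{eq:rule}, offset
by one slot. The bookkeeping disappears because two buses never compete
for a coupling equation, and so they can be treated separately.
\end{remark}

\section{Single-Slot Probing}\label{sec:single}
For $T=1$ there are no coupling equations, and so loads need not be of
constant power. This case requires no separate argument.
Theorem~\ref{th:main} then asks for one metered neighbor per non-metered
bus, and Theorem~\ref{th:non-phasor} asks for two, with no metered bus
assigned twice. These are precisely~\cite[Th.~3]{P1}
and~\cite[Th.~4]{P1}.

\section{Conclusions}\label{sec:conclusions}
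The generic identifiability of loads under inverter probing has been
derived from one explicit matching. Each non-metered bus borrows a power
reading from a neighbor during one slot, and relies on its own coupling
equations during all others. This proves the main theorem of~\cite{P1}
for even $T$, corrects it for odd $T$, and carries over to non-phasor
data and single-slot probing. With phasor data, a meter can serve $T$
adjacent loads in $T$ slots, and in general no more.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:sharp}]
The non-metered buses account for $2T(T+1)$ columns of $\bJ$. Their only
neighbor is bus $1$, so these columns vanish outside the rows of the
pairs $S_1^t$ and $C_n^t$. The number of those rows is
\[2T+2(T+1)(T-1)=2T(T+1)-2.\]
Hence, these columns are linearly dependent for all values of the free
entries.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:non-phasor}]
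We match single unknowns to single equations. For $m\in\mcM$, match
$v_{r,m}^t$ to the magnitude equation of $V_m^t$, and $v_{i,m}^t$ to the
reactive equation of $S_m^t$.

For $n\in\mcO$, match $v_{r,n}^t$ to the active equation of $C_n^t$ if
$t<t_{r,n}$; to the active equation of $S_{m_{r,n}}^t$ if $t=t_{r,n}$;
and to the active equation of $C_n^{t-1}$ if $t>t_{r,n}$. Likewise,
match $v_{i,n}^t$ to the reactive equation of $C_n^t$ if $t<t_{i,n}$; to
the \emph{active} equation of $S_{m_{i,n}}^t$ if $t=t_{i,n}$; and to the
reactive equation of $C_n^{t-1}$ if $t>t_{i,n}$.

Each magnitude equation and each reactive metering equation is used
once, by its own bus and slot. Each active metering equation is used at
most once by hypothesis. The active equation of $C_n^s$ is used only by
$v_{r,n}^s$ if $s<t_{r,n}$, and only by $v_{r,n}^{s+1}$ otherwise. The
same holds for its reactive equation with $i$ in place of $r$. No angle
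equation is used.

All matched entries are free by \emph{b1)--b3)}. Setting them to one and
all other entries to zero yields columns that are distinct canonical
vectors.
\end{IEEEproof}

\end{document}
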